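\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{A1}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Monotonicity for Poisson's Equation for Stochastically Monotone Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Poisson's equation describes how the cumulative reward of a Markov chain depends on its initial state. Glynn and Infanger showed that its regenerative solution is non-decreasing when the chain is stochastically monotone and the reward is non-decreasing and has a finite stationary mean. Their result covers irreducible positive recurrent chains on $\mathbb Z_+$, and chains on $\mathbb R_+$ satisfying drift conditions and a one-step minorization on an interval $[0,b]$. We prove both cases, under the same hypotheses, by one short argument that exhibits the solution as a decreasing limit of non-decreasing functions. It uses no coupling, optional sampling or uniform integrability.
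\end{abstract}

\section{Introduction}

In a single-server queue, a longer wait for one customer tends to lengthen the wait of the next. Stochastic monotonicity expresses this feature of queueing and storage models. Let $X=(X_n:n\ge0)$ be a Markov chain on $S=\mathbb Z_+$ or $S=\mathbb R_+$ with transition kernel $P$, and write $P_x$ and $E_x$ for probability and expectation when $X_0=x$. The chain is \emph{stochastically monotone} if $x\mapsto P_x(X_1>y)$ is non-decreasing for every $y\in S$.

Suppose that $X$ has a stationary distribution $\pi$ and earns a $\pi$-integrable reward $r:S\to\mathbb R$. Write $\nu f=\int f\,d\nu$ for a measure $\nu$, and put $r_c=r-\pi r$. \emph{Poisson's equation} is
\begin{equation}\label{poisson}
g=r_c+Pg.
\end{equation}
Subject to integrability, a solution makes
\begin{equation}\label{mart}
M_n=g(X_n)+\sum_{j=0}^{n-1}r_c(X_j),\qquad n\ge0,
\end{equation}
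a martingale for the natural filtration of $X$. If $X$ regenerates at a time $\tau$, the standard candidate for a solution is
\begin{equation}\label{regen}
g(x)=E_x\sum_{j=0}^{\tau-1}r_c(X_j);
\end{equation}
see \citet{DV67} and \citet{GI24}. The latter paper also shows that the series $\sum_jP^jr_c$ can diverge when \eqref{regen} is well defined.

\citet{GI22} proved that, for a stochastically monotone chain, \eqref{regen} is non-decreasing whenever $r$ is. Their Theorem 1 treats irreducible positive recurrent chains on $\mathbb Z_+$, and their Theorem 3 treats chains on $\mathbb R_+$ satisfying assumption A1 below. \citet{IGL22} apply the discrete case to truncation schemes. The original proof is the only published one we know for these statements. It couples two ordered copies of $X$, stops both martingales \eqref{mart} when the upper copy regenerates, and justifies the stopping by uniform integrability. On $\mathbb R_+$ it needs a second coupling, in which a Radon--Nikodym derivative accounts for the regenerations of the lower copy.

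This paper gives a shorter proof. Take $r\ge0$, collect the reward over the whole cycle, but subtract $\pi r$ only during the first $n$ steps:
\[
f_n(x)=E_x\Bigl[\,\sum_{j=0}^{\tau-1}r(X_j)-(\pi r)\min(\tau,n)\Bigr].
\]
These functions decrease to $g$, and the inequality $f_n\ge g$ is all that is needed to pass monotonicity from $f_n$ to $f_{n+1}$. The argument is the same on both state spaces.

Propagating monotonicity along value iterates is a standard technique of dynamic programming; see \citet{K07}. For average rewards one ordinarily has to prove afterwards that the iterates, or the discounted values as in \citet{S89}, converge after normalization to the desired solution. Here that step is just $\min(\tau,n)\uparrow\tau$. We work with the residual kernel of a minorization, as in \citet{N84} and \citet{HL23}. Our contribution is the choice of the $f_n$ and the induction that it permits. The existence and martingale assertions are known, and we prove them so that the account is self-contained. Section~\ref{sec2} gives the statements and proofs.

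\section{The Monotonicity Proofs}\label{sec2}

We begin with the argument common to both state spaces, and then check its hypotheses in each. Stochastic monotonicity enters only through the familiar implication
\begin{equation}\label{mono}
f:S\to\mathbb R\text{ non-decreasing}\quad\Longrightarrow\quad Pf\text{ non-decreasing},
\end{equation}
where $Pf$ may take the value $+\infty$. To see it, write $Pf(x)=f(0)+\int_{f(0)}^\infty P_x(f(X_1)>t)\,dt$, and note that each set $\{f>t\}$ in the integral is a decreasing limit of sets $S\cap(y,\infty)$ with $y\in S$.

Suppose that, for a probability $\phi$ on $S$ and a measurable $s:S\to[0,1]$,
\begin{equation}\label{minor}
K(x,\cdot):=P(x,\cdot)-s(x)\phi(\cdot)\ge0,\qquad x\in S.
\end{equation}
Following \citet{AN78} and \citet{N78}, we generate a step from $x$ by drawing from $\phi$ with probability $s(x)$, and from $K(x,\cdot)/(1-s(x))$ otherwise. Let $\tau\ge1$ be the first time at which the new state is drawn from $\phi$. Then $K^jf(x)=E_xf(X_j)I(\tau>j)$, so that
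\[
Gf(x):=\sum_{j=0}^\infty K^jf(x)=E_x\sum_{j=0}^{\tau-1}f(X_j)
\]
whenever $f\ge0$ or $G|f|(x)<\infty$. We assume that $r$ is measurable and that
\begin{equation}\label{finite}
u:=G(1+|r|)\text{ is finite-valued and }\phi u<\infty.
\end{equation}
Put
\begin{equation}\label{defg}
c=\frac{\phi Gr}{\phi G1},\qquad g=G(r-c),\qquad\text{so that }\phi g=0.
\end{equation}
Proposition~\ref{prop2} will confirm that $c=\pi r$, so that $g$ is the function \eqref{regen}. Our first result contains the entire monotonicity argument.

\begin{proposition}\label{prop1}
Assume \eqref{minor} and \eqref{finite}. If $X$ is stochastically monotone, $s$ is non-increasing and $r$ is non-decreasing, then $g$ is non-decreasing.
\end{proposition}

\begin{proof}
Since $Kf=Pf-(\phi f)s$ and $-s$ is non-decreasing, \eqref{mono} gives
\begin{equation}\label{key}
f\text{ non-decreasing and }0\le\phi f<\infty\quad\Longrightarrow\quad Kf\text{ non-decreasing}.
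\end{equation}
Subtracting $r(0)$ from $r$ affects neither $g$ nor the validity of \eqref{finite}, so assume $r\ge0$. Then $c\ge0$ and $0\le K^jr\le u$. By \eqref{key} and induction, every $K^jr$ is non-decreasing, and hence so is $Gr$.

Now let $f_n=Gr-c\sum_{j=0}^{n-1}K^j1$. Then
\[
f_0=Gr,\qquad f_{n+1}=r-c+Kf_n,\qquad f_n\downarrow g.
\]
In particular, $0=\phi g\le\phi f_n\le\phi u<\infty$. By \eqref{key} and induction, every $f_n$ is non-decreasing, and hence so is $g$.
\end{proof}

The starting point $f_0=Gr$ matters, because the partial sums of the series $G(r-c)$ need not be monotone. For example, consider the random walk on $\mathbb Z_+$ that moves from $x$ to $x+1$ with probability $p\in(0,1/2)$ and to $\max(x-1,0)$ otherwise. Let it regenerate on entering $0$, and let $r(x)=I(x\ge4)$. Then $c>0$, and $(r-c)+K(r-c)$ equals $-(1+p)c$ at $x=1$ and $-2c$ at $x=2$.

We next record the standard properties of $g$, which do not involve the order. The integrability of \eqref{mart} is obtained from a bound linear in $n$, as in \citet{GLL25}.

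\begin{proposition}\label{prop2}
Assume \eqref{minor} and \eqref{finite}. Then $X$ has exactly one stationary distribution $\pi$, and $\pi|r|<\infty$ and $\pi r=c$. Moreover, $G|r_c|$ is finite-valued, $g$ solves \eqref{poisson}, and \eqref{mart} is a $P_x$-martingale for every $x\in S$.
\end{proposition}

\begin{proof}
The measure $\mu=\phi G$ satisfies $\mu(1+|r|)=\phi u<\infty$ and $\mu=\phi+\mu K$. Since $K1=1-s$, comparing total masses gives $\mu s=1$. Hence $\mu P=\mu K+\phi=\mu$. So $\pi=\mu/\mu1$ is stationary, $\pi|r|<\infty$, and $\pi r=c$. Any stationary distribution $\nu$ satisfies
\begin{equation}\label{stat}
\nu=(\nu s)\phi+\nu K=\dots=(\nu s)\sum_{j=0}^{n-1}\phi K^j+\nu K^n.
\end{equation}
Because $G1$ is finite-valued, $K^n1\to0$ pointwise, so $\nu K^n1\to0$ by bounded convergence. Thus $\nu=(\nu s)\mu$, which forces $\nu=\pi$.

The functions $|r_c|$, $|g|$ and $G|r_c|$ are all at most $(1+|c|)u$. Also, $Pu=Ku+(\phi u)s\le u+\phi u$, so $P^nu\le u+n\phi u$. Therefore each $M_n$ is $P_x$-integrable. Finally, $\phi g=0$ gives $g=r_c+Kg=r_c+Pg$. This is \eqref{poisson}, and by the Markov property it says that $E_x[M_{n+1}-M_n\mid X_0,\dots,X_n]=0$.
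\end{proof}

It remains to choose $s$ and $\phi$ and to check \eqref{finite}. We start with the discrete case, which is Theorem 1 of \citet{GI22}.

\begin{theorem}\label{thm1}
Let $X$ be stochastically monotone, irreducible and positive recurrent on $\mathbb Z_+$, with stationary distribution $\pi$. Let $r$ be non-decreasing with $\pi|r|<\infty$, and let $\tau=\inf\{n\ge1:X_n=0\}$. Then \eqref{regen} is finite-valued, is non-decreasing and solves \eqref{poisson}, and \eqref{mart} is a $P_x$-martingale for every $x$.
\end{theorem}

\begin{proof}
Let $\phi$ be the point mass at $0$, and let $s(x)=P(x,0)=1-P_x(X_1>0)$, which is non-increasing. Then $K$ is the matrix $P$ with column $0$ replaced by zeros, and the two definitions of $\tau$ agree.

Identity \eqref{stat} uses only stationarity. As $\pi s=\pi(0)>0$, it yields $\pi\ge\pi(0)\phi G$, so
\[
\phi u=u(0)\le(1+\pi|r|)/\pi(0)<\infty.
\]
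For $x\ne0$, a shortest path of positive probability from $0$ to $x$ does not revisit $0$, so $K^n(0,x)>0$ for some $n$. Since $K^n(0,x)u(x)\le K^nu(0)\le u(0)$, we get $u(x)<\infty$. Thus \eqref{finite} holds, and Propositions~\ref{prop1} and~\ref{prop2} apply.
\end{proof}

We turn to $S=\mathbb R_+$, where Glynn and Infanger make the following assumption.

\begin{assumption}
There are constants $b,\lambda>0$, a probability $\phi$ on $\mathbb R_+$ and measurable functions $v_1,v_2:\mathbb R_+\to\mathbb R_+$ for which
\begin{enumerate}[label=\alph*),nosep]
\item $Pv_1$ and $Pv_2$ are bounded on $[0,b]$;
\item $r$ is bounded on $[0,b]$;
\item $Pv_1\le v_1-1$ on $(b,\infty)$;
\item $Pv_2\le v_2-|r|$ on $(b,\infty)$;
\item $P(x,\cdot)\ge\lambda\phi(\cdot)$ for $x\in[0,b]$.
\end{enumerate}
\end{assumption}

Condition e) is \eqref{minor} with the non-increasing function $s(x)=\lambda I(x\le b)$. Let $\tau$ be the corresponding regeneration time. The next statement combines Theorems 2 and 3 of \citet{GI22}.

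\begin{theorem}\label{thm2}
Under A1, $X$ has exactly one stationary distribution $\pi$, and $\pi|r|<\infty$. For every $x\ge0$, $E_x\sum_{j=0}^{\tau-1}|r_c(X_j)|$ is finite. The function \eqref{regen} solves \eqref{poisson}, and \eqref{mart} is a $P_x$-martingale for every $x\ge0$. If, in addition, $X$ is stochastically monotone and $r$ is non-decreasing, then \eqref{regen} is non-decreasing.
\end{theorem}

\begin{proof}
Put $w=1+|r|$ and $v=v_1+v_2$. By a) and b), the supremum $C$ of $w+Pv$ over $[0,b]$ is finite. By c) and d), $w+Pv\le v+(C/\lambda)s$ on all of $\mathbb R_+$. Since $Kv\le Pv$ and $K1=1-s$, the function $V=v+C/\lambda$ satisfies
\[
w+KV\le V.
\]
Iterating gives $u=Gw\le V$, a bound also found in Proposition 2.1 of \citet{GLL25}. By e), $\lambda\phi v\le Pv(0)\le C$, so $\phi u\le2C/\lambda$. Thus \eqref{finite} holds. Proposition~\ref{prop1} gives the last assertion, and Proposition~\ref{prop2} gives the others.
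\end{proof}

Condition a) is printed in \citet{GI22} with $E_xv_i(X_i)$. We have read this as $E_xv_i(X_1)$, which is what their proof uses. The monotone case does not depend on this reading, since it needs only c)--e). Indeed, b) is then automatic. Replacing $r$ by $r-r(0)$ and $v_2$ by $v_2+|r(0)|v_1$, we may assume $r\ge0$. With $w$ and $v$ as above, put $h_0=0$ and $h_{n+1}(x)=I(x>b)(w+Ph_n)(x)$. By induction, the $h_n$ are non-decreasing in both $x$ and $n$, and are at most $v$. Their limit $h$ satisfies $h=w+Ph$ on $(b,\infty)$, and $Ph(x)\le Ph(b+1)\le v(b+1)$ for $x\le b$. So A1 holds with $h$ in place of both $v_1$ and $v_2$.

For completeness, we close with the contractive chains of Theorem 4 of \citet{GI22}, which need not regenerate. Here the series $\sum_jP^jr_c$ converges, and monotonicity follows term by term, as they observe. We claim no novelty for the contraction argument; see \citet{H26} and the references there.

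Let $F^{-1}(x,\cdot)$ be the quantile function of $P(x,\cdot)$, and let $U$ be uniform on $(0,1)$. Assume that, for some $\rho\in[0,1)$ and all $x,y\ge0$,
\begin{equation}\label{contract}
E|F^{-1}(x,U)-F^{-1}(y,U)|^2\le\rho|x-y|^2,\qquad E_x|X_1-x|^2<\infty.
\end{equation}
Put $\theta=\rho^{1/2}$. If $f$ is $L$-Lipschitz, then $Pf(x)=Ef(F^{-1}(x,U))$ is finite and $\theta L$-Lipschitz, by the Cauchy--Schwarz inequality. The probabilities on $\mathbb R_+$ with finite mean form a complete metric space under
\[
W(\nu,\nu')=\sup\{|\nu f-\nu'f|:f\text{ is $1$-Lipschitz}\};
\]
see Chapter 6 of \citet{V09}. The map $\nu\mapsto\nu P$ sends this space into itself and contracts $W$ by the factor $\theta$. It therefore has a fixed point $\pi$, with finite mean $m$, and for $L$-Lipschitz $f$,
\[
|P^jf(x)-\pi f|\le L\theta^jW(\delta_x,\pi)\le L\theta^j(x+m).
\]
Taking $f$ bounded and using bounded convergence shows that $\pi$ is the only stationary distribution. If $r$ is $L$-Lipschitz, then $\sum_j|P^jr_c(x)|\le L(x+m)/(1-\theta)$. Hence $P$ may be applied term by term to $\sum_jP^jr_c$, and this sum solves \eqref{poisson}. Its $j$th term is $\theta^jL$-Lipschitz and, when $X$ and $r$ are monotone, non-decreasing by \eqref{mono}. This proves the following.

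\begin{theorem}
Let $X$ be a stochastically monotone chain on $\mathbb R_+$ satisfying \eqref{contract}, and let $r$ be non-decreasing and Lipschitz. Then $\sum_{j\ge0}P^jr_c$ converges absolutely at each point, and its sum is non-decreasing, is Lipschitz and solves \eqref{poisson}.
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1978)]{AN78}
Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Transactions of the American Mathematical Society}, 245, 493--501.

\bibitem[Derman and Veinott(1967)]{DV67}
Derman, C. and Veinott, A. F. (1967). A solution to a countable system of equations arising in Markovian decision processes. \emph{Annals of Mathematical Statistics}, 38(2), 582--584.

\bibitem[Glynn and Infanger(2022)]{GI22}
Glynn, P. W. and Infanger, A. (2022). Solutions of Poisson's equation for stochastically monotone Markov chains. \emph{Queueing Models and Service Management}, 5(1). Theorem numbers refer to arXiv:2202.10578.

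\bibitem[Glynn and Infanger(2024)]{GI24}
Glynn, P. W. and Infanger, A. (2024). Solution representations for Poisson's equation, martingale structure, and the Markov chain central limit theorem. \emph{Stochastic Systems}, 14(1), 47--68. See also arXiv:2202.10404.

\bibitem[Glynn, Lin and Liu(2025)]{GLL25}
Glynn, P. W., Lin, N. and Liu, Y. (2025). Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703.

\bibitem[Herv\'e and Ledoux(2023)]{HL23}
Herv\'e, L. and Ledoux, J. (2023). Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. \emph{Electronic Communications in Probability}, 28, article 58.

\bibitem[Hofstadler(2026)]{H26}
Hofstadler, J. (2026). Pathwise stability of Wasserstein contractive Markov chain Monte Carlo. arXiv:2602.19119.

\bibitem[Infanger, Glynn and Liu(2022)]{IGL22}
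Infanger, A., Glynn, P. W. and Liu, Y. (2022). On convergence of general truncation-augmentation schemes for approximating stationary distributions of Markov chains. arXiv:2203.15167.

\bibitem[Koole(2007)]{K07}
Koole, G. (2007). Monotonicity in Markov reward and decision chains: Theory and applications. \emph{Foundations and Trends in Stochastic Systems}, 1(1), 1--76.

\bibitem[Nummelin(1978)]{N78}
Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43(4), 309--318.

\bibitem[Nummelin(1984)]{N84}
Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.

\bibitem[Sennott(1989)]{S89}
Sennott, L. I. (1989). Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Operations Research}, 37(4), 626--633.

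\bibitem[Villani(2009)]{V09}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\end{document}
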